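\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dav}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Level correlations and transport in Gaussian band matrices:\\
An exact solution from a boundary anomaly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anderson localization is encoded in averaged products of a retarded and an
advanced Green function. We calculate two such products exactly: the two-level
correlator and the mean absolute displacement of a particle. The models are
the infinite Gaussian band matrix and its block tridiagonal version, real
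($\beta=1$) or complex ($\beta=2$), with weight $\exp(-\Tr H^2/2)$ and any
bandwidth $W$. Both correlators are derivatives of one average over a
$W\times W$ matrix with an explicit positive weight. The proof uses a Toda flow
whose Jacobian is a pure boundary term. It follows that the time average of the
mean displacement tends to exactly $\beta W(W+1)/2$ in the band model and
$\beta W^2$ in the block model, and that the mean displacement never exceeds
twice this value. For the complex block model we obtain Mott's logarithm, with
its exact coefficient, at every energy and bandwidth. At the center of its
spectrum we also prove, as $W\to\infty$, Bessel function laws for the whole
crossover from diffusion to localization.
\end{abstract}

\maketitle

\section{Introduction}

The supersymmetry method reduces the theory of disordered conductors to a
non-linear $\sigma$-model.\cite{Efetov} Its central object is the average of a
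retarded Green function times an advanced one, since this product governs
diffusion, localization and level statistics. The reduction, however, involves
a saddle-point approximation, which needs weak disorder or many orbitals per
site.

Superbosonization\cite{superbos} was developed to avoid this approximation.
Sedrakyan and Efetov\cite{SE} proposed a version for one orbital per site and
applied it to Gaussian matrices with a variance profile. They computed a
product of two advanced Green functions for diagonal matrices, and the first
correction in the bandwidth to the density of states. They left open the
retarded-advanced product and the ensembles with time-reversal symmetry.

The natural test for an exact method is the random band matrix, whose
localization length is of the order of the squared bandwidth
$W^2$.\cite{CMI} Physical arguments predict diffusive level correlations at
high frequency\cite{AS} and a logarithm, due to resonant pairs of localized
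states, at low frequency.\cite{Mott} Within the $\sigma$-model the crossover
between them is given by Bessel functions.\cite{SO,MM}

Much is now known rigorously on the two sides of this crossover. This includes
diffusive level correlations,\cite{EK} delocalization in systems shorter than
$W^2$,\cite{YY} localization,\cite{Schenker,Drogin} and Poisson
statistics.\cite{FZ} In particular, Drogin\cite{Drogin} bounded the
eigenfunction correlator of real block models by $W^Ce^{-c|x-y|/W^2}$, which
confines a particle to distances $O(W^2\log W)$. Ghosal and Remy\cite{GR}
constructed the limiting spectral process for lengths of order $W^2$. Exact
formulas for any number of channels were recently found for the density of
states of a continuum wire.\cite{FLD} To our knowledge, the retarded-advanced
correlators of an infinite band matrix have not been calculated for any $W>1$,
and the Bessel laws have not been proved in a microscopic model.

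In this paper we calculate two of these correlators for the weight
$\exp(-\Tr H^2/2)$, at every $W$, with and without time-reversal symmetry. One
is the two-level correlator $\cC$. The other, $\cD$, measures the mean absolute
displacement. The result is
\begin{equation}
\cD(z,\bar z)=-\partial_z\partial_{\bar z}\int\log\det(1-B^*B)\,\nu_z(dB),
\qquad \cC=\partial_\alpha\cD .
\label{main}
\end{equation}
Here $\nu_z$ is the explicit probability measure (\ref{nu}) on $W\times W$
contractions. The parameter $\alpha$ deforms the law of the hopping matrices
and is set to zero at the end. All variables commute, so no contour in a
fermion-fermion block has to be chosen.

The derivation uses the classical fact that Toda flows preserve band
structure.\cite{Toda} For $W=1$ our matrix is the Lax matrix of the Toda chain
in thermal equilibrium, whose density of states and charge covariances are
known.\cite{DS,Spohn} The relation $\cC=\partial_\alpha\cD$ adapts Spohn's
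argument on the symmetry of charge-current correlations.\cite{Spohn2} Block
matrices with related hopping laws were studied by Rider and
Valk\'o.\cite{RV} The main new step is to attach an auxiliary bosonic matrix to
the end of the band. Differentiation in $z$ and $\bar z$ then becomes a pair of
Toda flows, and $\cD$ becomes a Toda current.

Section II defines the models and finds the boundary term in the Jacobian of
the flow. Section III proves Eq.~(\ref{main}). Section IV deduces the exact
saturation length of a wave packet and, for the complex block model, Mott's
logarithm and the crossover at the band center. Estimates and changes of
variables are collected in Appendices A, B and C.

\section{Anomaly in the Toda flow of a band matrix}

\subsection{Models and correlation functions}

Divide $\mathbb Z$ into cells of $W$ consecutive sites. We label cells by $j$
and sites by $a,b$. The symbols $\Tr$, $\tr$ and $\tr_j$ denote the full trace,
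the trace of a $W\times W$ matrix, and the trace over cell $j$. Matrix entries
are real ($\beta=1$) or complex ($\beta=2$), and $\theta=\beta/2$.

The Hermitian matrix $H$ is block tridiagonal, with independent blocks
$H_{jj}=V_j$ and $H_{j,j+1}=B_j$. Their laws are proportional to
\begin{equation}
e^{-\tr V^2/2}\,dV,\qquad e^{-\tr B^*B}\mu(dB),\qquad
\mu(dB)=|\det B|^{2\alpha}dB,\qquad \alpha>-\theta .
\end{equation}
We treat two models together.
\begin{itemize}
\item In the \emph{band model}, $dB$ is Lebesgue measure on lower triangular
matrices, so that $H_{ab}=0$ for $|a-b|>W$. Adjacent cells are joined by
$N_b=W(W+1)/2$ bonds.
\item In the \emph{block model}, $dB$ is Lebesgue measure on all matrices, and
$N_b=W^2$.
\end{itemize}
At $\alpha=0$ the entries are independent Gaussians, of variance $1$ on the
diagonal and $\theta$ off it. By Carleman's criterion, $H$ is almost surely
essentially self-adjoint.

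For non-real $z$ put $h_z(\lambda)=(z-\lambda)^{-1}$ and $G(z)=h_z(H)$. Let
$\Pi_j$ project on the cells up to $j$, and set
\begin{equation}
J_j(f,g)=-\tfrac12\Tr\,[\Pi_j,f(H)]\,[\Pi_j,g(H)] .
\end{equation}
With $\Cov(F,F')=\E FF'-\E F\,\E F'$, the two correlators are
\begin{align}
\cC(z,z')&=\sum_j\Cov\big(\tr_0G(z),\tr_jG(z')\big),\\
\cD(z,z')&=\E J_0(h_z,h_{z'})
=\frac12\sum_j|j|\;\E\tr G_{0j}(z)G_{j0}(z').
\end{align}
The density of states per cell, $\rho$, is defined by
$\int h_z\,d\rho=\E\tr_0G(z)$.

We use the following \emph{locality} property, proved in Appendix A. Cut a
finite or infinite chain at distance $m$ from cell $j$. Then $G_{jj}(z)$ and
$J_j(h_z,h_{z'})$ change by an amount that is exponentially small in $m$, in
every $L^q$ with $q<\infty$, locally uniformly in $z,z',\alpha$. In particular,
$\cC$ is the limit of $n^{-1}\Cov(\Tr G(z),\Tr G(z'))$ for a chain of $n$
cells.

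\subsection{Origin of the boundary term}

Write $a\prec b$ if $a<b$ in the band model, and if $a$ lies in an earlier cell
than $b$ in the block model. For a Hermitian matrix $f$, form $\xi_f$ by
keeping the entries $f_{ab}$ with $a\succ b$, deleting those with $a\prec b$,
and halving the rest. Thus $f=\xi_f+\xi_f^*$.

Take a chain with cells $1,\dots,n$, where $n\ge2$. Add a matrix $B_0$ of the
same shape as the $B_j$, which is not part of $H$. For a smooth bounded real
function $h$, define the vector field
\begin{equation}
X_hH=[H,\xi],\qquad X_hB_0=B_0\,\xi_{11},\qquad \xi=\xi_{h(H)},
\end{equation}
where $\xi_{11}$ is the block of the first cell. Extend it linearly to complex
$h$. Since $h(H)$ commutes with $H$, we have
$[H,\xi]=\frac12[H,\xi-\xi^*]$. The flow is therefore Hermitian and
isospectral. It preserves the band, because $[H,\xi]$ vanishes above it.

Put $\ell_j=\log|\det B_j|^2$ and $\sigma(f)=\tr B_0f(H)_{11}B_0^*$. Then
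\begin{equation}
\begin{split}
X_h\sigma(f)&=\sigma(hf),\qquad
X_h\ell_j=\tr_{j+1}h(H)-\tr_jh(H),\\
X_h\tr_jf(H)&=J_j(h,f)-J_{j-1}(h,f).
\end{split}
\label{flow}
\end{equation}
On a chain that starts at cell $1$, the terms $\tr_0$ and $J_0$ are absent.
The first identity follows from $[f,\xi]=hf-\xi f-f\xi^*$ and
$(\xi f)_{11}=\xi_{11}f_{11}$. The second follows from
$X_hB_j=B_j\xi_{j+1,j+1}-\xi_{jj}B_j$. For the third, note that in
$\frac12\Tr\Pi_j[f,\xi-\xi^*]$ only pairs of sites on opposite sides of the cut
survive.

\begin{lemma}
Let $k_a$ and $k_a'$ count the free entries in row $a$ and column $a$ of $B$,
and put
\[
R_n(h)=\sum_{a\in{\rm cell}\,n}(\theta k_a+\alpha)\,h(H)_{aa},\qquad
R'(h)=\sum_{a\in{\rm cell}\,1}(\theta k'_a+\alpha)\,h(H)_{aa}.
\]
The divergence of $X_h$ with respect to the law $\mathbb P$ of $H$ is
$R_n(h)-R'(h)$. With respect to $\mu(dB_0)\,\mathbb P(dH)$ it is $R_n(h)$.
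\end{lemma}

\emph{Proof.} Equip the Hermitian band matrices with the scalar product
$\Tr ff'$, and let $g=h(H)$. For a Hermitian band matrix $f$,
\[
\Tr(f\,X_hH)=2\,{\rm Re}\Tr\big(H[\xi_g,\xi_f]\big).
\]
This is antisymmetric in $f,g$ and depends only on the part of $g$ inside the
band. That part is a gradient, so its derivative is symmetric and does not
contribute to the divergence. The Lebesgue divergence is therefore
$\sum_e2\,{\rm Re}\Tr(\xi_g[\xi_e,e])$, summed over an orthonormal basis $e$.

A bond $a\prec b$ supplies $\beta$ basis elements. For each of them
$[\xi_e,e]=\frac12(|b\rangle\langle b|-|a\rangle\langle a|)$. For all remaining
basis elements $\xi_e=e/2$. The Lebesgue divergence is thus
$\theta\sum(g_{bb}-g_{aa})$, summed over the bonds $a\prec b$. An interior site
has equally many bonds to its left and to its right, so only the end cells
remain.

The Gaussian weight is invariant under the flow. By Eq.~(\ref{flow}), the
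determinants add $\alpha(\tr_ng-\tr_1g)$. The total is $R_n-R'$. Finally, the
linear field $B_0\mapsto B_0\xi_{11}$ has divergence $R'$ with respect to
$\mu$. $\square$

By locality, $\E R_n(h_z)\to c(h_z)=\int h_z\,dc$, where $c$ is a weighted mean
spectral measure at the end of a half-infinite chain. It is positive and has
total mass
\begin{equation}
c(\mathbb R)=\theta N_b+\alpha W .
\label{mass}
\end{equation}
Averaging over one Gaussian diagonal entry shows that $c$ has a bounded density
$c(E)$.\cite{Wegner}

Now let $h$ be a resolvent function, and let $F$ be a finite product of
variables $\ell_j$ and $\tr_jG(\zeta)$. Put $q_z(\lambda)=|z-\lambda|^2$. We
integrate by parts with Lemma 1. This is justified by cutoffs in $\Tr H^2$,
$\ell_j$ and $\log\sigma(1)$, whose derivatives along $X_h$ are bounded. As the
ends of the chain recede, locality makes the boundary terms independent of $F$.
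We obtain
\begin{align}
\E\,X_hF&=0&&\text{on the infinite chain},\label{W1}\\
\int\mu(dB_0)\,\E\,X_h\big(e^{-\sigma(q_z)}F\big)
&=-c(h)\int\mu(dB_0)\,\E\,e^{-\sigma(q_z)}F
&&\text{on the cells } j\ge1.\label{W2}
\end{align}
In Eq.~(\ref{W1}) the means of the two boundary terms cancel, as the case $F=1$
shows.

\section{Bosonization of the band: proof and integration domain}

Let $z=E+i\eta$ with $\eta\ge0$, and let $x_1,\dots,x_W$ be the eigenvalues of
$B^*B$. On the domain $\|B\|<1$ define the probability measure
\begin{equation}
\nu_z(dB)\propto\mu(dB)\prod_{i<k}(1-x_ix_k)^{-\theta}\prod_i
\frac{1}{\sqrt{1-x_i^2}}
\exp\Big\{-\frac{\eta^2x_i}{1-x_i}-\frac{E^2x_i}{1+x_i}\Big\},
\label{nu}
\end{equation}
and put $\Phi(z)=-\int\log\det(1-B^*B)\,\nu_z(dB)$. Appendix B shows that these
integrals converge, also at $\eta=0$.

\begin{theorem}
In both models, for $\beta=1,2$, $W\ge1$, $\alpha>-\theta$ and
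${\rm Im}\,z>0>{\rm Im}\,z'$,
\[
\cD(z,\bar z)=\partial_z\partial_{\bar z}\Phi(z),\qquad
\cC(z,z')=\partial_\alpha\cD(z,z').
\]
\end{theorem}

Since $\cD$ is holomorphic in $z$ and $z'$, its values at $z'=\bar z$ determine
it in the whole retarded-advanced domain.

\emph{Proof.} \emph{Step 1: derivatives become flows.} On the half-infinite
chain let
\[
\cZ(z)=\int\mu(dB_0)\,\E\,e^{-\sigma(q_z)},
\]
and let $\langle\cdot\rangle_z$ be the corresponding normalized average. In
terms of the bosonized variable $S=B_0^*B_0$,
\begin{equation}
\sigma(q_z)=\tr S\big[\eta^2+(E-V_1)^2+B_1B_1^*\big].
\label{action}
\end{equation}
So the new law of $H$ has a bounded density with respect to $\mathbb P$, and
this density depends only on $V_1$ and $B_1$.

By Eq.~(\ref{flow}),
$X_{h_z}\sigma(q_z)=\sigma(\bar z-\lambda)=\partial_z\sigma(q_z)$. For $F$
independent of $z$, Eq.~(\ref{W2}) therefore gives
\begin{equation}
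\partial_z\log\cZ=-c(h_z),\qquad
\partial_z\langle F\rangle_z=-\langle X_{h_z}F\rangle_z .
\label{der}
\end{equation}
The same holds with $\partial_{\bar z}$ and $h_{\bar z}$. In particular,
$\log\cZ$ is harmonic.

\emph{Step 2: the current is constant along the chain.} For $j\ge2$ the mean
$\langle\ell_j\rangle_z$ does not depend on $z$. By Eqs.~(\ref{flow}) and
(\ref{der}), $\langle\tr_jG(z)\rangle_z$ is then the same for all $j\ge2$.
Letting $j\to\infty$ and using locality, we find
\begin{equation}
\langle\tr_jG(z)\rangle_z=\int h_z\,d\rho,\qquad j\ge2 .
\label{bulk}
\end{equation}
The right side is holomorphic. Applying $\partial_{\bar z}$ gives
$\langle J_j\rangle_z=\langle J_{j-1}\rangle_z$ for $j\ge2$, where
$J_j=J_j(h_{\bar z},h_z)$. Letting $j\to\infty$ again, we obtain
$\langle J_1\rangle_z=\cD(z,\bar z)$. Consequently
\begin{equation}
\partial_{\bar z}\partial_z\langle\log\det S\rangle_z
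=-\partial_{\bar z}\langle\tr_1G(z)\rangle_z
=\langle J_1\rangle_z=\cD(z,\bar z).
\label{DS}
\end{equation}

\emph{Step 3: the integration domain.} In Appendix B we integrate out $V_1$ and
$B_1$. The eigenvalues of $S$ are then distributed as $s_i=x_i/(1-x_i)$ under
$\nu_z$. The integral of the weight (\ref{nu}) is $\cZ(z)$, up to a factor
independent of $z$. Hence
\[
\langle\log\det S\rangle_z-\Phi(z)=\int\log\det B^*B\;d\nu_z
=\partial_\alpha\log\cZ(z)+{\rm const}.
\]
The right side is harmonic, so Eq.~(\ref{DS}) proves the first formula.

\emph{Step 4: level correlations.} On the infinite chain put
\[
A_j=\Cov\big(\tr_0G(z),\tr_jG(z')\big),\qquad
A'_j=\Cov\big(\ell_0,J_j(h_z,h_{z'})\big).
\]
Apply Eq.~(\ref{W1}) with $h=h_z$ to the product of the centered variables
$\ell_0$ and $\tr_jG(z')$. This gives $A_{j-1}-A_j+A'_j-A'_{j-1}=0$. Both
sequences decay exponentially, so $A_j=A'_j$. By stationarity,
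\[
\cC=\sum_j\Cov(\ell_j,J_0)=\partial_\alpha\E J_0 .
\]
The last equality is elementary for a finite chain, and it passes to the limit
by locality. $\square$

We record one by-product. Up to a constant,
$\partial_\alpha\log\cZ=\langle\ell_0+\ell_1\rangle_z$. Differentiating in $z$
and using Eqs.~(\ref{der}) and (\ref{bulk}), we get
\begin{equation}
\int h_z\,d\rho=\partial_\alpha c(h_z).
\label{rho}
\end{equation}
For $W=1$ this is the relation of Ref.~\onlinecite{Spohn}.

\section{Random band matrices: Correlation functions}

\subsection{Spreading of a wave packet}

Define the mean displacement by
\[
r(t)=\sum_j|j|\,\E\|(e^{-itH})_{j0}\|_{HS}^2=\E\|[\Pi_0,e^{-itH}]\|_{HS}^2 .
\]
In the band model, translation invariance gives
$r(t)=\sum_a|a|\,\E|\langle a|e^{-itH}|0\rangle|^2$. In the block model, $r(t)$
is the mean distance from the starting site when adjacent cells are counted as
$W$ apart.

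\begin{theorem}
In both Gaussian models ($\alpha=0$), for $\beta=1,2$ and every $W\ge1$,
\[
\lim_{T\to\infty}\frac1T\int_0^Tr(t)\,dt=\beta N_b,\qquad
\sup_tr(t)\le2\beta N_b .
\]
\end{theorem}

\emph{Proof.} We first find the singularity of $\Phi$ at $\eta=0$. Put
$\Sigma=\sum s_i$ and $Y=\sum\log(1+s_i)$. Then $\Sigma\le e^Y$,
$\Phi=\int Y\,d\nu_z$ and $\nu_z\propto e^{-\eta^2\Sigma}\nu_E$. By
Eq.~(\ref{der}),
\[
\phi:=\int(1-e^{-\eta^2\Sigma})\,d\nu_E
=1-\exp\Big\{-\int\log\Big(1+\frac{\eta^2}{(E-\lambda)^2}\Big)
c(\lambda)\,d\lambda\Big\}.
\]
So $\phi/\eta$ is bounded, and it tends to $2\pi c(E)$ for almost every $E$.

Appendix B gives $\int e^{\delta Y}d\nu_E<\infty$ for every $\delta<1/2$,
locally uniformly in $E$. Fix $\epsilon>0$ and take $\delta$ close to $1/2$.
The region $Y>(2+\epsilon)\log(1/\eta)$ then contributes $o(\eta)$ to
$\int(1+Y)(1-e^{-\eta^2\Sigma})\,d\nu_E$, by Markov's inequality. So does the
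region $Y<(2-\epsilon)\log(1/\eta)$, because
$1-e^{-\eta^2\Sigma}\le\eta^2e^Y$. Therefore
\[
\Phi(E+i\eta)=\Phi(E)-2\phi\log(1/\eta)+o(\eta\log\eta).
\]
For a smooth, compactly supported $\varphi\ge0$, the function
$g(\eta)=\int\varphi(E)\Phi(E+i\eta)\,dE$ thus satisfies
\begin{equation}
g(\eta)=g(0)+\Big(4\pi\int\varphi\,dc+o(1)\Big)\,\eta\log\eta .
\label{sing}
\end{equation}
On the other hand, Theorem 1 gives
\begin{equation}
g''(\eta)=\frac{4\pi}{\eta}\,m(\eta)+O(1),\qquad
m(\eta)=\frac\eta\pi\int\varphi(E)\,\cD(z,\bar z)\,dE .
\label{second}
\end{equation}

The operator $[\Pi_0,H]$ is Hilbert--Schmidt. Let $N(d\lambda,d\lambda')$ be
the mean of its spectral measure for left and right multiplication by $H$. This
measure is finite and symmetric. For resolvents and exponentials $f$,
\[
\E\|[\Pi_0,f(H)]\|_{HS}^2=\iint
\Big|\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big|^2dN,
\]
where the quotient means $f'$ on the diagonal. Thus $m(\eta)=\iint k_\eta\,dN$,
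with
\[
k_\eta(\lambda,\lambda')=\frac{\eta}{2\pi}\int
\frac{\varphi(E)\,dE}{|z-\lambda|^2|z-\lambda'|^2}.
\]
Off the diagonal, $(\lambda-\lambda')^2k_\eta$ is at most
$2\|\varphi\|_\infty$ and tends to $[\varphi(\lambda)+\varphi(\lambda')]/2$. On
the diagonal, $k_\eta\to\infty$ wherever $\varphi>0$.

Integrating Eq.~(\ref{second}) twice and comparing with Eq.~(\ref{sing}), we
get $\liminf m(\eta)\le\int\varphi\,dc$. By Fatou's lemma, $N$ has no mass on
the diagonal, and the marginal of $M=N/(\lambda-\lambda')^2$ is at most $c$.
Hence $M$ is finite, and $m(\eta)\to\iint\varphi(\lambda)\,dM$ by dominated
convergence. The same comparison now shows that the marginal of $M$ equals $c$.

By Eq.~(\ref{mass}), $M$ has total mass $\theta N_b$. Both claims follow from
$r(t)=2\iint[1-\cos t(\lambda-\lambda')]\,dM$. $\square$

\subsection{Two point correlation functions for the unitary block model}

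From now on we consider the block model with $\beta=2$ and $\alpha\ge0$. Let
$\Delta$ be the Vandermonde determinant, and put
\begin{equation}
\tau(z)=\int_{\mathbb R_+^W}\Delta(u)^2\prod_iu_i^\alpha
e^{-u_i^2/2+izu_i}\,du .
\end{equation}
Let $\dav{\cdot}$ be the normalized integral over $u$ with the weight of
$\tau(z)$ and over $u'$ with the weight of $\tau(-z')$. With the Cauchy matrix
$\mathsf A_{ik}=(u_i+u_k')^{-1}$, define
\begin{equation}
\varrho(y)=\sum_{i,k}(\mathsf A^{-1})_{ki}\,e^{-y(u_i+u'_k)},\qquad
F(p)=-\int_0^\infty\varrho(y)\log[y(y+p)]\,dy .
\end{equation}
Here $\varrho$ is the one-point density of $W$ points $y_l>0$ with joint
density proportional to $\det[e^{-y_lu_i}]\det[e^{-y_lu'_i}]$, the generalized
Wishart ensemble of Ref.~\onlinecite{BP}. In particular $\varrho\ge0$ and
$\int\varrho=W$.

\begin{theorem}
Consider the complex block model with $W\ge1$ and $\alpha\ge0$. The function
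$\tau$ has no zeros with ${\rm Im}\,z\ge0$, and
$c(E)=\pi^{-1}{\rm Im}[\tau'(E)/\tau(E)]$, $\rho(E)=\partial_\alpha c(E)$. For
${\rm Im}\,z>0>{\rm Im}\,z'$,
\begin{equation}
\cD(z,z')=\partial_z\partial_{z'}\dav{F(p)},\qquad p=-i(z-z').
\label{closed}
\end{equation}
Fix a real $E$ and take $z=E+\omega/2$, $z'=E-\omega/2$. As $\omega\to0$ in the
upper half-plane,
\begin{equation}
\begin{split}
\cD&=\frac{2\pi c(E)}{-i\omega}+4\pi^2c(E)^2\log(-i\omega)+O(1),\\
\cC&=\frac{2\pi\rho(E)}{-i\omega}+8\pi^2c(E)\rho(E)\log(-i\omega)+O(1).
\end{split}
\label{Mott}
\end{equation}
\end{theorem}

The pole in $\cC$ is the self-correlation of localized levels. The logarithm is
Mott's level repulsion.\cite{Mott}

\emph{Proof.} Under $\langle\cdot\rangle_z$, put $C=S^{-1/2}\Xi$, where $\Xi$
is an independent $W\times W$ matrix of standard complex Gaussians. Write the
eigenvalues of $CC^*$ as $m_l^2-\eta^2$ with $m_l>\eta$. Then
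\begin{equation}
\langle\log\det S\rangle_z={\rm const}
-\Big\langle\sum_l\log(m_l^2-\eta^2)\Big\rangle_z .
\label{logC}
\end{equation}
By Eq.~(\ref{action}), the density of the $m_l$ is a constant times
$\cZ(z)^{-1}T(m)\Delta(m^2)^2\prod m_l$, where
\[
T(m)=\int_{S>0}dS\,\det S^{W+\alpha}\;
\E\,e^{-\tr S[{\rm diag}(m^2)+(E-V_1)^2+B_1B_1^*]}.
\]

Suppose first that $\alpha$ is an integer, and let $\mathsf V$ be a GUE matrix
of size $n=2W+\alpha$. The $W\times W$ corner of $(E-\mathsf V)^2$ has the law
of $(E-V_1)^2+B_1B_1^*$. The measure $\det S^{n-W}dS$ is, up to a constant, the
image of Lebesgue measure on $n\times W$ matrices $\Psi$ under $S=\Psi^*\Psi$.
Undoing this bosonization and integrating over $\Psi$ gives
\[
T(m)={\rm const}\prod_{k=1}^W(n-k)!\;\,
\E\prod_l|\det(E+im_l-\mathsf V)|^{-2}.
\]
Here and in Eq.~(\ref{Tm}) the constant depends only on $W$. We use the known
formula,\cite{FS} valid for $2W\le n$ and non-real $\zeta_l$,
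\[
\E\prod_{l=1}^{2W}\det(\zeta_l-\mathsf V)^{-1}
=\pm\frac{\det[\psi_{n-k}(\zeta_l)]_{k,l=1}^{2W}}{\Delta(\zeta)},\qquad
\psi_k(\zeta)=\frac{(-i)^{k+1}}{k!}\int_0^{\pm\infty}u^ke^{-u^2/2+i\zeta u}du .
\]
The sign of the upper limit is that of ${\rm Im}\,\zeta$. For the points
$E\pm im_l$ we have $\Delta(\zeta)\propto\Delta(m^2)^2\prod m_l$. Hence
\begin{multline}
T(m)\Delta(m^2)^2\prod_lm_l=\frac{\rm const}{\prod_{k=1}^W\Gamma(\alpha+k)}
\int_{\mathbb R_+^{2W}}du\,du'\,\Delta(u)\Delta(u')\prod_{i,k}(u_i+u'_k)\\
\times\prod_l(u_lu_l')^\alpha
e^{-(u_l^2+u_l'^2)/2+iE(u_l-u_l')-m_l(u_l+u_l')} .
\label{Tm}
\end{multline}

This identity extends to ${\rm Re}\,\alpha\ge0$ by Carlson's theorem. After
integration over $B_1$, the left side depends on $\alpha$ only through
$[\det S/\det(1+S)]^\alpha$, so it is bounded. The integral on the right is a
sum of products of $2W$ parabolic cylinder integrals. By the large-order
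asymptotics of these functions,\cite{Erdelyi} each is
$O(|\Gamma(\alpha+1)|^{1/2}e^{{\rm const}\,|\alpha|^{1/2}})$. So the right side
has exponential type zero.

Set $m_l=\eta+y_l$ and antisymmetrize in $u$ and in $u'$. The dependence on $y$
becomes $\det[e^{-y_lu_i}]\det[e^{-y_lu'_i}]$. Its integral is
$W!\det\mathsf A=W!\,\Delta(u)\Delta(u')/\prod(u_i+u_k')$. It follows that
$\cZ(z)\propto|\tau(z)|^2$, and that the one-point density of the $y_l$ is
$\dav{\varrho}$ at $z'=\bar z$. Equations (\ref{DS}) and (\ref{logC}) now give
Eq.~(\ref{closed}) at $z'=\bar z$.

Since $\cZ$ is positive and increases as $\eta\downarrow0$, the function $\tau$
has no zeros in the closed upper half-plane. Equation (\ref{closed}) therefore
extends to all $z,z'$ by analyticity. The formulas for $c$ and $\rho$ follow
from Eqs.~(\ref{der}) and (\ref{rho}).

It remains to prove Eq.~(\ref{Mott}). Put $U=\sum u_i$ and $U'=\sum u_i'$, and
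let a dot denote centering with respect to $\dav\cdot$. Carrying out the
derivatives in Eq.~(\ref{closed}), we find
\begin{equation}
\cD=\dav{F''-(\dot U+\dot U')F'+\dot U\dot U'F},
\label{three}
\end{equation}
where primes on $F$ are derivatives in $p$. Bordering the Cauchy determinant
gives
\begin{equation}
\sum_{i,k}\frac{(\mathsf A^{-1})_{ki}}{(u_i+\zeta)(u_k'+\zeta')}
=\frac{1-\mathsf b}{\zeta+\zeta'},\qquad
\mathsf b=\prod_i\frac{(u_i-\zeta')(u'_i-\zeta)}{(u_i+\zeta)(u'_i+\zeta')} .
\label{border}
\end{equation}
Expansion at large $\zeta,\zeta'$ yields $\varrho(0)=U+U'$ and
$\varrho'(0)=-(U+U')^2$. Integrating by parts in $y$, we get $F=O(1)$ and
\[
F'=(U+U')\log p+O(1),\qquad F''=\frac{U+U'}{p}+(U+U')^2\log p+O(1).
\]
These remainders are integrable, also after differentiation in $\alpha$.
Indeed, $\Delta(u)^2\Delta(u')^2\varrho(y)$ is a sum of polynomials in $u,u'$
times $(u_i+u_k')e^{-y(u_i+u_k')}$. Substitution in Eq.~(\ref{three}) gives
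\[
\cD=\dav{U+U'}/p+\dav{U+U'}^2\log p+O(1).
\]
Finally, $\dav{U+U'}=2\pi c(E)+O(\omega)$ and $\cC=\partial_\alpha\cD$.
$\square$

\subsection{Crossover from diffusion to localization for wide bands}

\begin{theorem}
Consider the complex Gaussian block model ($\alpha=0$). As $W\to\infty$,
$\pi c(0)\sim4(W/3)^{3/2}$ and $\pi\rho(0)\sim(W/3)^{1/2}$. Let $W^{3/2}z$ and
$W^{3/2}z'$ stay in compact subsets of the open upper and lower half-planes.
Put $p=-i(z-z')$ and $\kappa=\sqrt{8\pi c(0)p}$. Then
\begin{equation}
\begin{split}
\cD(z,z')&=\frac{4\pi c(0)}{p}\,I_1(\kappa)K_1(\kappa)+O(W^{9/5}),\\
\cC(z,z')&=\frac{2\pi\rho(0)}{p}\big[1-2\kappa I_1(\kappa)K_0(\kappa)\big]
+O(W^{9/5}),
\end{split}
\label{Bessel}
\end{equation}
where $I$ and $K$ are modified Bessel functions. The prefactors are of order
$W^3$ and $W^2$, respectively.
\end{theorem}

\emph{Proof.} Let $\hat\varrho(t)=\int e^{-ty}\varrho(y)\,dy$. By Plancherel's
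theorem and Eq.~(\ref{border}), taken at $\zeta=t/2+ix$ and
$\zeta'=\bar\zeta$,
\begin{equation}
\hat\varrho(t)=\frac1{2\pi t}\int_{\mathbb R}(1-\mathsf b)\,dx,\qquad
F=\int_0^\infty\big[(1+e^{-pt})\hat\varrho(t)-2We^{-t}\big]\frac{dt}t .
\label{hat}
\end{equation}
For large $|\zeta|$, $\mathsf b$ is close to $\exp[-(U+U')t/|\zeta|^2]$. This
replacement turns $F''$ into $\mathcal F(U+U')$, where
\begin{equation}
\mathcal F(s)=s\int_0^\infty e^{-pt-2s/t}\big[I_0(2s/t)+I_1(2s/t)\big]dt
=\frac{2s}{p}\,(I_1K_1)(2\sqrt{sp}).
\label{Fs}
\end{equation}
The first form is the integral over $x$. The second follows by integration by
parts and Macdonald's integral for $I_1K_1$.

Put $\Lambda=\pi c(0)$ and $\Lambda'=\pi\rho(0)$. Appendix C finds their
asymptotics, and bounds both the replacement error and the other two terms of
Eq.~(\ref{three}). The result is
\[
\cD=\mathcal F(2\Lambda)+O(W^{9/5}),\qquad
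\partial_\alpha\cD=2\Lambda'\mathcal F'(2\Lambda)+O(W^{9/5}).
\]
Finally,
$p\mathcal F'(2\Lambda)=\kappa(I_0K_1-I_1K_0)=1-2\kappa I_1K_0$. $\square$

By Eq.~(\ref{Fs}), the leading terms in Eq.~(\ref{Bessel}) are the Laplace
transforms in time of
\[
2\pi c(0)\,e^{-v}[I_0(v)+I_1(v)]\quad\text{and}\quad
2\pi\rho(0)\,e^{-v}I_0(v),\qquad v=4\pi c(0)/t .
\]
The first describes a displacement that grows like $\sqrt t$ and then
saturates. The second is the form factor predicted by the unitary
$\sigma$-model.\cite{MM}

As a check, the ladder approximation gives the diffusion constant
$D_0=2\pi\rho(0)$ in cell units. For large $\kappa$, Eq.~(\ref{Bessel}) reduces
to the diffusive value $\cD=\pi\rho(0)D_0^{1/2}p^{-3/2}$ and to the
Altshuler--Shklovskii value $\cC=\int(p+D_0k^2)^{-2}dk/2\pi$, including the
constants.

\section{Outlook}

We have reduced two retarded-advanced correlators of an infinite band matrix to
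an integral over a single cell. The reduction is exact at every bandwidth, for
real as well as complex matrices. It shows that the level correlator is a
derivative of a transport quantity. It also shows that the saturation length of
a wave packet is $\beta$ times the number of bonds across a cut between cells.

The proof needs the Gaussian weight to be conserved by the flow, so it does not
cover general variance profiles. Theorem 3 is restricted to the complex block
model, and Theorem 4 further to the band center. In the remaining cases of
Theorem 1, the wide-band limit is now a question about the positive measure
(\ref{nu}) near $x_i=1$. We have not carried out that analysis. It would also be
interesting to find a formula for the second moment of the displacement, which
determines the conductivity.

\appendix

\section{Locality of the Green functions}

Let $\psi=G(z)e$, where $e$ is a unit vector in cell $j_0$, and put
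$M_j=\sum_{k>j}\|\psi_k\|^2$. For $j>j_0$, multiply the equation $(z-H)\psi=0$
by $\bar\psi$ on the cells beyond $j$ and take the imaginary part. This gives
\[
|\eta|M_j\le\|B_j\|\,\|\psi_j\|\,\|\psi_{j+1}\|
\le\tfrac12\|B_j\|(M_{j-1}-M_{j+1}).
\]
Hence $M_{j+1}\le M_{j-1}\|B_j\|/(\|B_j\|+2|\eta|)$. These factors are
independent and smaller than one, and $\|\psi\|\le1/|\eta|$. So $\psi$ decays
exponentially in every $L^q$. The same holds to the left.

By the resolvent identity, cutting bonds at distance $m$ changes $\psi$ by a
vector whose norm is exponentially small in every $L^q$. This proves locality
for $G_{jj}$. Since $[\Pi_j,G]=G[\Pi_j,H]G$, the variable $J_j(h_z,h_{z'})$ is
a polynomial in the entries of $B_j,B_j^*$ and in scalar products of such
vectors. It is therefore local as well.

\section{Integration over the first cell}

Diagonalizing $S$ and integrating over $V_1$ gives
\begin{equation}
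\E\,e^{-\tr S(E-V_1)^2}=\prod_i\frac{e^{-E^2s_i/(1+2s_i)}}{\sqrt{1+2s_i}}
\prod_{i<k}(1+s_i+s_k)^{-\theta}.
\label{V}
\end{equation}
We claim that $\mu(dB_0)\,\E e^{-\tr SB_1B_1^*}$ induces the same measure on
the variables $x_i=s_i/(1+s_i)$ as
\begin{equation}
\mu(dB)\,\det(1-B^*B)^{-1-\theta(W-1)},\qquad\|B\|<1 .
\label{beta}
\end{equation}
The product of Eqs.~(\ref{V}) and (\ref{beta}) with $e^{-\eta^2\tr S}$ is the
weight (\ref{nu}).

In the block model, $\mu$ induces $\det S^{\alpha+\theta-1}dS$, and the average
over $B_1$ is $\det(1+S)^{-\alpha-\theta W}$. Put $Q=S(1+S)^{-1}$. Then
$dS=\det(1-Q)^{-2-2\theta(W-1)}dQ$, which proves the claim.

In the band model, write a positive matrix as $A=L^*L$ with $L$ lower
triangular and $L_{aa}>0$, and put $d_a(A)=L_{aa}^2$. Up to a common constant,
\[
d(L^*L)=\prod_aL_{aa}^{1+2\theta(a-1)}dL,\qquad
d(LL^*)=\prod_aL_{aa}^{1+2\theta(W-a)}dL .
\]
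So $\mu$ induces $\prod d_a(S)^{e_a}dS$ with $e_a=\alpha+2\theta-1-\theta a$.

Now write $1+S=L^*L$ and $t_a=L_{aa}^2$. The substitution $B_1\to LB_1$ shows
that the average over $B_1$ is $\prod t_a^{-\alpha-\theta a}$. Define
\[
Q=(L^*)^{-1}SL^{-1}=1-(LL^*)^{-1}.
\]
This is a bijection from $S>0$ onto $0<Q<1$. The eigenvalues of $Q$ are the
$x_i$, and $d_a(Q)=d_a(S)/t_a$. The Jacobian is
$dS=\prod t_a^{\theta(2a-W-1)+2+2\theta(W-1)}dQ$. Collecting the powers, we
obtain $\prod d_a(Q)^{e_a}t_a^{1+\theta(W-1)}dQ$. Since
$\prod t_a=\det(1-Q)^{-1}$, this is the image of Eq.~(\ref{beta}) under
$Q=B^*B$.

It remains to show that, for $\delta<1/2$,
\[
\int_{\|B\|<1}\mu(dB)\prod_{i<k}(1-x_ix_k)^{-\theta}
\prod_i(1-x_i)^{-1/2-\delta}<\infty .
\]
Under $\mu$ the eigenvalues have density $\chi(x)|\Delta(x)|^\beta$, where
$\chi$ is the angular average of a product of powers of the $d_a$. Each $d_a$
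is a Schur complement, hence monotone and homogeneous. So $\chi$ changes by a
bounded factor when every $x_i$ changes by a factor of at most two.

Consider the region where exactly $x_1,\dots,x_l$ exceed $1/2$. Since
$|x_i-x_k|\le1-x_ix_k$, the integrand there is at most a constant times
\[
\chi(1,\dots,1,x_{l+1},\dots,x_W)\,|\Delta(x_{l+1},\dots,x_W)|^\beta
\prod_{i\le l}(1-x_i)^{-1/2-\delta}.
\]
The last product is integrable. The other factors are integrable in
$x_{l+1},\dots,x_W$, because $\mu$ is finite on the subregion
$x_1,\dots,x_l\in[3/4,1]$.

\section{Estimates at the band center}

At $z=z'=0$ and $\alpha=0$, the average $\dav\cdot$ is a probability measure.
Denote its expectation, $L^2$ norm and standard deviation by $\E_0$,
$\|\cdot\|$ and $\sd$. The sign $\lesssim$ ignores constants and powers of
$\log W$. Put $P_k=\sum u_i^k$, $P'_k=\sum u_i'^k$ and
$\mathcal L=\sum\log(u_iu_i')$. By Theorem 3, $\Lambda=\E_0U$ and
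$\Lambda'=\Cov_0(U,\mathcal L)$.

\subsection{The eigenvalues $u_i$}

The $u_i$ form the orthogonal polynomial ensemble with weight $e^{-u^2/2}$ on
$\mathbb R_+$. Let $\phi_k$ be its orthonormal functions. We use the following
consequences of their uniform asymptotics.\cite{Vanlessen} The off-diagonal and
diagonal recurrence coefficients satisfy $a_k\sim\sqrt{k/3}$ and
$b_k\sim2\sqrt{k/3}$. In the variable $u=2\sqrt{W/3}\,(1+\cos\vartheta)$, the
measure $\phi_W\phi_{W-1}du$ tends to $\cos\vartheta\,d\vartheta/\pi$ on
$[0,\pi]$. In the rescaled variable $u/\sqrt W$ it has an inverse square root
majorant at zero and exponentially small tails. Hence
\[
\Lambda=\sum_{k<W}b_k\sim4(W/3)^{3/2},\qquad
\Lambda'=a_W\int\log u\;\phi_W\phi_{W-1}\,du\sim(W/3)^{1/2},
\]
because $\int_0^\pi\log(1+\cos\vartheta)\cos\vartheta\,d\vartheta=\pi$.

On ordered $u$ the density is log-concave relative to the standard Gaussian.
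Symmetric $1$-Lipschitz functions therefore have variance at most one and
Gaussian tails. In particular, $U$ fluctuates on the scale $\sqrt W$ at most.
By homogeneity $P_2$ is a $\chi^2$ variable with $W^2$ degrees of freedom, so
$\|P_2-P_2'\|=2W$.

For $v(0)=0$, integration by parts gives
\[
\E_0\sum_{i,k}\frac{v(u_i)-v(u_k)}{u_i-u_k}=\E_0\sum_iu_iv(u_i).
\]
The choice $v=u^2$ gives $\E_0P_3=2W\Lambda$. As $P_3^{1/3}$ is $1$-Lipschitz,
$\|P_3^{2/3}\|\lesssim W^{5/3}$. The choice $v=u/(1+u)$ gives
$\|\#\{i:u_i<1\}\|\le2\sqrt\Lambda$. Shifting all the $u_i$ shows that, for
$\epsilon\le1$,
\begin{equation}
{\rm Prob}(\min u_i\le\epsilon)=1-\E_0e^{-\epsilon U-W\epsilon^2/2}
=O(W^{3/2}\epsilon).
\label{min}
\end{equation}
The last two bounds imply $\|\sum\log_+(1/u_i)\|\lesssim W^{3/4}$.

Let $\mathsf P$ project on $\phi_0,\dots,\phi_{W-1}$. The variance of
$\sum f(u_i)$ is $\|(1-\mathsf P)f\mathsf P\|_{HS}^2$. For
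$f=\epsilon/(u+\epsilon)$ this operator has rank one and norm at most one.
Integrate against $d\epsilon/\epsilon$ over $[W^{-4},W^4]$. The result differs
from $-\sum\log u_i$ by a constant and a remainder of norm $O(1)$, by
Eq.~(\ref{min}). Thus $\sd\mathcal L\lesssim1$.

\subsection{The three terms of Eq.~(\ref{three})}

In Eq.~(\ref{hat}) we have $|\mathsf b|\le1$. Put $R=1+2(P_3+P_3')^{1/3}$. For
$|\zeta|\ge R$, expansion of $\log\mathsf b$ gives
\[
\big|\mathsf b-e^{-(U+U')t/|\zeta|^2}\big|
\le\frac{|P_2-P_2'|}{|\zeta|^2}+{\rm const}\,\frac{P_3+P_3'}{|\zeta|^3}.
\]
For $|\zeta|<R$ we bound the left side by $2$. Integrating against
$|e^{-pt}|\,dx\,dt$, we obtain
\begin{equation}
\|F''-\mathcal F(U+U')\|\lesssim\|R^2\|+\|P_2-P_2'\|\lesssim W^{5/3}.
\label{err1}
\end{equation}

Next we bound the fluctuations of $\hat\varrho(t)$ in three ways.
Differentiation of Eq.~(\ref{hat}) gives
$|\partial\hat\varrho/\partial u_i|\le(2u_i+t)^{-1}$, and likewise for $u_i'$.
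\begin{itemize}
\item By concentration, $\sd\hat\varrho(t)\le\sqrt{2W}/t$.
\item Replace each $u_i$ and $u_i'$ by its maximum with $1$. This changes
$\hat\varrho$ by at most $\sum[\log_+(1/u_i)+\log_+(1/u'_i)]$ and makes it
$\sqrt W$-Lipschitz. So $\sd\hat\varrho(t)\lesssim W^{3/4}$.
\item We have $\int y\varrho\,dy=\sum_{i,k}(u_i+u_k')^{-1}$. Hence
$0\le W-\hat\varrho(t)\le\min(W,\,tW^2/\min u_i)$. By Eq.~(\ref{min}),
$\sd\hat\varrho(t)=O(W^3\sqrt t)$.
\end{itemize}
Inserting these bounds in Eq.~(\ref{hat}) and in its $p$ derivative gives
\begin{equation}
\sd F+\sd F'\lesssim W^{3/4}.
\label{err2}
\end{equation}

The weight $\dav\cdot$ factorizes, and $\dot U,\dot U'$ are centered. We may
therefore subtract the constants $\E_0F$ and $\E_0F'$ in Eq.~(\ref{three}). All
variables involved have moments bounded by powers of $W$. So $U-\Lambda$ and
$U'-\Lambda$ may be truncated at $\sqrt W\log W$ with negligible error. After
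this truncation, the density of $\dav\cdot$ with respect to $\E_0$ is
$1+O(W^{-1}\log W)$. Equations (\ref{err1}) and (\ref{err2}) now give
\[
\cD=\dav{\mathcal F(2\Lambda)+\mathcal F'(2\Lambda)(U+U'-2\Lambda)+\mathcal E},
\qquad\|\mathcal E\|\lesssim W^{7/4}.
\]
Here we also used $\mathcal F''=O(1)$ near $2\Lambda$. Since
$\mathcal F'(2\Lambda)=O(W^{3/2})$, the average of the linear term is
$\lesssim W$. This proves $\cD=\mathcal F(2\Lambda)+O(W^{9/5})$.

Finally, differentiate in $\alpha$ at $\alpha=0$, keeping $\Lambda$ and the
subtracted constants fixed. The derivative inserts a covariance with
$\mathcal L$. It also shifts the centering of $\dot U$ and $\dot U'$ by
$\lesssim\sqrt W$. Because $\sd\mathcal L\lesssim1$, the total contribution of
$\mathcal E$ remains $\lesssim W^{7/4}$. The linear term gives
$2\Lambda'\mathcal F'(2\Lambda)$, with an error $\lesssim W$. This completes
the proof of Theorem 4.

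\end{document}
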